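\documentclass[journal, a4paper, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}

\title{Demand Private Coded Caching over Many Rounds:\\ Virtual Users Are Optimal in the Long Run for Fixed Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cache is meant to serve many requests, but demand private coded caching has been analyzed for a single delivery. We let one placement serve $T$ deliveries and require each user's whole sequence of demands to stay hidden. There are $N\geq2$ files and $K\geq2$ users, codes are arbitrary, and the file size tends to infinity for each fixed $T$. For caches that are never rewritten, and for every cache size $M$, we prove that the optimal private rate converges as $T\to\infty$ to the optimal non-private rate for infinitely many users. The virtual user construction is therefore exactly optimal in this limit. The limit is the same whether we ask for perfect privacy against coalitions that know the library, or only that one user leak a fixed amount below $\log_2\frac{N}{N-1}$ bits per round to another. For finite $T$, with privacy conditioned on the library, we show that the small-buffer rate $N(1-M)$ is achievable if and only if $M\leq\frac1{K+T}$, and we determine the optimal rate within a factor of $15$ for all parameters. If users may also rewrite their caches from the broadcasts, we determine it within an additive gap of $K+1$.
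\end{abstract}

\section{Introduction}

The coded caching scheme of Maddah-Ali and Niesen \cite{mn} reveals every user's demand to the others. Wan and Caire \cite{wc} and Kamath \cite{kam} removed this leak by hiding the real users among virtual ones. Namboodiri and Rajan \cite{nr} observed that the underlying non-private scheme has to work only for demands with a uniform profile. They used this to show that, with privacy conditioned on the library, the optimal rate is $N(1-M)$ for $M\leq\frac1{K(N-1)+1}$. They also remarked that their sufficient condition is not necessary, pointing to the privacy key scheme of Yan and Tuninetti \cite{yt}. Later work on privacy without this conditioning settled the two-user case \cite{grk}, extended the line $N(1-M)$ to $M=\frac1{K+1}$ \cite{lu}, and found the trade-off for large caches \cite{xu}.

All these results concern one delivery. Without privacy this loses nothing, since the same caches can be used again. With privacy it matters: running the scheme of \cite{nr} or \cite{yt} twice on the same caches reveals which users repeated their demands. Gholami \textit{et al.} \cite{gho} drew attention to such leakage after the first round and proposed to hide the cache contents as well. Their conditions still refer to a single delivery.

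In this paper we ask for the best rate at which demands stay private over $T$ deliveries. Our main result is a converse to the virtual user construction. For fixed caches, a memory-rate pair is achievable for every $T$ if and only if it is achievable without privacy, under uniform demand profiles, for arbitrarily many users. The proof exchanges caches with broadcasts, so that the rounds of a private scheme become the users of a non-private one. The same exchange gives explicit results for finite $T$.

Exchanging caches and broadcasts was used to construct particular one-round schemes in \cite{ast} and \cite{lu}. A related model is single-server private information retrieval with client preprocessing. There, Ishai, Shi and Wichs \cite{isw} showed that information theoretic privacy over many queries forces the product of storage and bandwidth to be at least of the order of the database size. The order $N/M$ that appears below is the analogue of their bound.

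\section{Preliminaries}

A server holds independent files $\W=(W_1,\dots,W_N)$, each uniform on $\F_2^F$, and private randomness $P$ taking finitely many values. It serves $K$ users over a broadcast link in $T$ rounds. Throughout, $N,K\geq2$, $[N]=\{1,\dots,N\}$, and logarithms are binary. User $k$ demands file $d_{k,t}$ in round $t$. The demands are i.i.d.\ uniform, and the demands, $\W$ and $P$ are independent. We write $\dd_k=(d_{k,1},\dots,d_{k,T})$, and $\dd_{\tilde k}$ for the sequences of the other users.

The cache content $Z_k$ is a function of $(\W,P)$. The broadcast $X_t$ is a function of $\W$, $P$ and the demands up to round $t$. Put $\X=(X_1,\dots,X_T)$. We consider two kinds of caches.
\begin{itemize}
\item \textit{Fixed caches.} User $k$ must recover $W_{d_{k,t}}$ without error from $Z_k$, $X_t$ and its own demands so far.
\item \textit{Rewritable caches.} Decoding is the same, but uses the current cache content. After round $t$ the user replaces this content by a function of the old content, $X_t$ and its own demands so far.
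\end{itemize}
The memory constraint limits what a scheme may ask a user to keep. A curious user is not so limited and may record all of $\X$. The privacy condition of \cite{nr} becomes
\begin{equation}
I(\dd_{\tilde k}\,;\,\dd_k,Z_k,\X\mid\W)=0\qquad\text{for all }k\in[K].\label{priv}
\end{equation}
Every perfectly private scheme that we construct satisfies the stronger condition of \cite{yt},
\begin{equation}
I(\dd_{[K]\setminus S}\,;\,\dd_S,Z_S,\X\mid\W)=0\qquad\text{for all }S\subseteq[K].\label{coll}
\end{equation}
Our main converse needs only that user 2 leak at most $\lambda$ bits per round to user 1, who is not given the library:
\begin{equation}
I(\dd_2\,;\,\dd_1,Z_1,\X)\leq\lambda T.\label{leak}
\end{equation}
Condition \eqref{leak} with $\lambda=0$ follows from \eqref{priv}. It also follows from the version of \eqref{priv} without conditioning on $\W$, which is the notion used in \cite{wc,grk,lu}.

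\begin{defn}
Fix $N$, $K$ and $T$. A pair $(M,R)$ of nonnegative numbers is \textit{achievable} if, for every $\epsilon>0$, there are schemes with arbitrarily large $F$ whose caches have at most $(M+\epsilon)F$ bits and whose broadcasts each have at most $(R+\epsilon)F$ bits. The least achievable rate under \eqref{priv} is $R^{p*}_T(M)$ for fixed caches and $\tilde R^{p*}_T(M)$ for rewritable caches. The least achievable rate under \eqref{leak} for fixed caches is $R^\lambda_T(M)$.
\end{defn}

Keys and headers of length $o(F)$ thus cost nothing. Memory sharing with independent randomness preserves \eqref{priv} and \eqref{coll}.

Let $\A_{L,N}$ be the set of pairs achievable, in the same sense, in the usual one-round non-private problem with $L$ users and $N$ files, where decoders know the demand vector. Let $R^*_{L,N}(M)$ be its optimal rate, and define
$$R^\infty_N(M)=\sup_L R^*_{L,N}(M).$$
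Fixing $P$ and keeping only the first round shows that $R^*_{K,N}\leq\tilde R^{p*}_T\leq R^{p*}_T$.

A demand vector has a \textit{uniform profile} if all files are requested equally often \cite{nr}. Let $R^u_{LN,N}(M)$ be the optimal non-private rate for $LN$ users when only these demands must be served. Any demand of $L$ users can be completed to a uniform one of $LN$ users. Hence $R^*_{L,N}\leq R^u_{LN,N}\leq R^*_{LN,N}$, and $R^u_{LN,N}(M)\to R^\infty_N(M)$ as $L\to\infty$.

We will use the following known results.

\begin{thm}[Yu, Maddah-Ali and Avestimehr \cite{yma}]\label{thm:yma}
Let $0\leq M\leq N$.
\begin{itemize}
\item[(a)] (Theorem 1, Remark 3 and (20) in \cite{yma}.) With $D=\sum_{i=1}^{\min\{L,N\}}(1-M/N)^i$, we have $D/2.00884\leq R^*_{L,N}(M)\leq D$.
\item[(b)] (Theorem 4 in \cite{yma}.) If $\max\{1,L-N+1\}\leq n\leq L-1$ and $(L+1)\lfloor\frac{N-1}{L-n}\rfloor\geq2N$, then
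\begin{equation}
R^*_{L,N}(M)\geq\frac{2L-n+1}{n+1}-\frac{L(L+1)}{n(n+1)}\cdot\frac MN.\label{ymaline}
\end{equation}
\end{itemize}
\end{thm}

Inequality \eqref{ymaline} also holds for $n=L$, where it is the cut-set bound $1-M/N$. Since $1-e^{-x}\geq(1-e^{-1})\min\{x,1\}$, part (a) gives
\begin{equation}
R^*_{L,N}(M)\leq\Big(1-\frac MN\Big)\min\Big\{L,N,\frac NM\Big\}\leq3.2\,R^*_{L,N}(M).\label{order}
\end{equation}

Our contributions are the following.
\begin{itemize}
\item For fixed caches, $R^{p*}_T(M)$ and $R^\lambda_T(M)$ both tend to $R^\infty_N(M)$ when $0\leq\lambda<\log\frac N{N-1}$ (Theorem \ref{thm:main}).
\item For fixed caches with $M\leq1$ and $N\geq T(T+1)/2$, the optimal rate under \eqref{priv} is within $K$ of the $T$-user curve of \cite{mn} with its axes exchanged (Theorem \ref{thm:fixed}).
\item For all parameters, we find $\tilde R^{p*}_T$ within an additive gap of $K+1$ (Theorem \ref{thm:rewrite}), and both $R^{p*}_T$ and $\tilde R^{p*}_T$ within a factor of $15$ (Corollary \ref{cor}).
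\item For both kinds of caches, we find exactly where the rate $N(1-M)$ of \cite{nr} is achievable under \eqref{priv} (Theorem \ref{thm:line}).
\end{itemize}
Section \ref{results} contains the proofs, and Section \ref{examples} gives two examples.

\section{Main Results}\label{results}

\subsection{The Long-Run Rate of Fixed Caches}

The first lemma is the construction of \cite{kam,nr}, with one key symbol for each round.

\begin{lem}\label{lem:virt}
The rate $R^u_{KN^T,N}(M)$ is achievable with fixed caches under \eqref{coll}. In particular, $R^{p*}_T(M)\leq R^\infty_N(M)$.
\end{lem}
\begin{proof}
Identify $[N]$ with $\mathbb Z_N$, and label the virtual users by pairs $(k,s)$ with $k\in[K]$ and $s\in\mathbb Z_N^T$. User $k$ receives an independent uniform key $s_k\in\mathbb Z_N^T$ and the cache of $(k,s_k)$. In round $t$ the server announces $c_{k,t}=d_{k,t}-s_k(t)$ for all $k$. It then serves the demand in which $(k,s)$ asks for $s(t)+c_{k,t}$. This demand has a uniform profile, and $(k,s_k)$ obtains $W_{d_{k,t}}$. The view of a coalition $S$ is a function of $\W$, $\dd_S$, its keys and the announcements. These are jointly independent of the other users' demands.
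\end{proof}

\begin{lem}\label{lem:swap}
If $(R,M)\in\A_{N^L,N}$, then $(M,R)\in\A_{L,N}$. Hence the region $\{(M,R):R\geq R^\infty_N(M)\}$ is symmetric in $M$ and $R$.
\end{lem}
\begin{proof}
Label the $N^L$ users of the given scheme by the vectors $a\in[N]^L$. Let $Y_l$ be its broadcast when every user $a$ asks for file $a_l$. In the new scheme user $l$ stores $Y_l$, and the server answers the demand vector $a$ by sending the old cache of user $a$. User $l$ then decodes $W_{a_l}$.
\end{proof}

For the converse, consider a scheme with fixed caches. Given a library $w$ and a sequence of broadcasts $x$, define
$$C(w,x)=\{a\in[N]^T:\text{some cache content }z\text{ makes user 2, with demands }a,\text{ decode }w_{a_t}\text{ from }x_t\text{ for every }t\}.$$
Correct decoding means that $\dd_2\in C(\W,\X)$. Privacy forces this set to be large. We show that a large set contains all patterns on many rounds, and that these rounds form a non-private scheme.

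Say that $C\subseteq[N]^T$ \textit{$j$-shatters} $A\subseteq[T]$ if the projection $C|_A$ contains a product $\prod_{t\in A}J_t$ of sets of size $j$. The next bound is of Sauer--Shelah type. The case $j=N$ is due to Karpovsky and Milman \cite{km}, and versions for general $j$ appear in learning theory \cite{cp}. We include a proof.

\begin{lem}\label{lem:sauer}
Let $2\leq j\leq N$. If $C\subseteq[N]^T$ $j$-shatters no set of size $\ell$, then
$$|C|\leq g(T,\ell):=\sum_{i<\ell}\binom Ti\binom Nj^i(j-1)^{T-i}.$$
\end{lem}
\begin{proof}
If $\ell=0$ then $C$ is empty, and if $T=0$ then $|C|\leq1$. Otherwise let $C'$ be the projection of $C$ on $[T-1]$. For each $j$-set $J$, let $C_J$ consist of those $a\in C'$ with $(a,n)\in C$ for all $n\in J$. Then $C'$ $j$-shatters no set of size $\ell$, and $C_J$ none of size $\ell-1$. The number $e$ of extensions of an element of $C'$ satisfies $e\leq j-1+\binom ej$. By induction on $T$,
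$$|C|\leq(j-1)|C'|+\sum_J|C_J|\leq(j-1)g(T-1,\ell)+\binom Njg(T-1,\ell-1)=g(T,\ell).\qedhere$$
\end{proof}

\begin{lem}\label{lem:extract}
Consider a scheme with fixed caches of $b_Z$ bits and broadcasts of $b_X$ bits. Let $A\subseteq[T]$ and $J\subseteq[N]$. Suppose that for at least a fraction $\delta>0$ of the libraries $w$ there is an $x$ with $C(w,x)|_A\supseteq J^A$. Then there is a zero-error non-private scheme for $|A|$ users and $|J|$ files with caches of $b_X+\lceil\log\lceil NF/\delta\rceil\rceil$ bits and broadcasts of $b_Z+\lceil T\log N\rceil$ bits.
\end{lem}
\begin{proof}
Let $\mathcal G$ be the set of these libraries, and fix a suitable $x(w)$ for each $w\in\mathcal G$. Draw $m=\lceil NF/\delta\rceil$ independent uniform libraries $v^1,\dots,v^m$. The expected number of $w$ with $w+v^i\notin\mathcal G$ for all $i$ is at most $2^{NF}(1-\delta)^m<1$. Fix a choice for which there is no such $w$.

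Index the new users by $A$ and the new files by $J$. Pad the given library with zero files to obtain $w$, and let $i$ be the first index with $w'=w+v^i\in\mathcal G$. User $t\in A$ stores $i$ and $x_t(w')$. Given a demand vector in $J^A$, the server picks $a\in C(w',x(w'))$ extending it. It sends $a$ and a cache content $z$ that witnesses this membership. User $t$ runs the round-$t$ decoder of user 2, obtains $w'_{a_t}$, and subtracts $v^i_{a_t}$.
\end{proof}

\begin{thm}\label{thm:main}
For fixed caches, all $N,K\geq2$, all $M\geq0$ and $0\leq\lambda<\log\frac N{N-1}$,
$$\lim_{T\to\infty}R^\lambda_T(M)=\lim_{T\to\infty}R^{p*}_T(M)=\lim_{L\to\infty}R^u_{LN,N}(M)=R^\infty_N(M).$$
The optimal rate under \eqref{coll} has the same limit. More generally, if $2\leq j\leq N$ and $0\leq\lambda<\log\frac N{j-1}$, then
\begin{equation}
\liminf_{T\to\infty}R^\lambda_T(M)\geq R^\infty_j(M).\label{strong}
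\end{equation}
\end{thm}
\begin{proof}
By Lemma \ref{lem:virt}, everything follows from \eqref{strong}. Define $\gamma>0$ by $3\gamma=\log\frac N{j-1}-\lambda$. Fix $L$ and put $\ell=j^L\binom Nj$. Since $g(T,\ell)/(j-1)^T$ is a polynomial in $T$, all large $T$ satisfy
\begin{equation}
N(1-1/N)^T\log N\leq\gamma,\qquad g(T,\ell)\leq(j-1)^T2^{\gamma T}.\label{largeT}
\end{equation}
Fix such a $T$, and take any scheme satisfying \eqref{leak}.

\textit{Step 1: user 1 learns the library.} Let $V=(\dd_1,Z_1,\X)$. If $\dd_1$ contains every file index, then $V$ determines $\W$. This event depends only on $V$ and fails with probability at most $N(1-1/N)^T$. Thus $I(\dd_2;\W\mid V)\leq\gamma T$, and so $I(\dd_2;\W,\X)\leq(\lambda+\gamma)T$. It follows that
$$\mathbb E\log|C(\W,\X)|\geq H(\dd_2\mid\W,\X)\geq T\big(\log(j-1)+2\gamma\big).$$
Since $\log|C|\leq T\log N$, the inequality $|C(\W,\X)|>(j-1)^T2^{\gamma T}$ holds with probability at least $\gamma/\log N$.

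\textit{Step 2: many rounds admit all patterns.} When that inequality holds, Lemma \ref{lem:sauer} and \eqref{largeT} show that $C(\W,\X)$ $j$-shatters $\ell$ rounds. At least $j^L$ of them have the same set $J_t$. There are at most $2^{T+N}$ pairs $(A,J)$. Hence one pair with $|A|=j^L$ and $|J|=j$ satisfies
$$\Pr\big[C(\W,\X)|_A\supseteq J^A\big]\geq\delta:=2^{-T-N}\gamma/\log N.$$
As $\W$ is uniform, the hypothesis of Lemma \ref{lem:extract} holds with this $\delta$, which does not depend on $F$.

\textit{Step 3: rounds become users.} The overheads in Lemma \ref{lem:extract} are therefore $o(F)$. So every pair $(M,R)$ achievable under \eqref{leak} has $(R,M)\in\A_{j^L,j}$. Lemma \ref{lem:swap} gives $(M,R)\in\A_{L,j}$. Thus $R^\lambda_T(M)\geq R^*_{L,j}(M)$ for all large $T$. Letting $L\to\infty$ proves \eqref{strong}.
\end{proof}

\begin{rem}
The threshold $\log\frac N{N-1}$ cannot be raised much in general. Let $K=2$, $N\geq3$ and $M=0$. In each round, send all files except one, chosen uniformly among those that nobody demands. The rate is $N-1<R^\infty_N(0)$, and the leakage is at most $\log\frac{N-1}{N-2}$ per round.
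\end{rem}

\begin{rem}\label{rem:leak}
Far below the limit, almost everything leaks. Put $s=\lfloor2R\rfloor+1$, $r=\lfloor2M\rfloor+1$ and $j=sr$. Then $sM+rR<j$, so the cut-set bound with $s$ caches and $r$ broadcasts gives $R<R^\infty_j(M)$. By \eqref{strong}, a pair $(M,R)$ that is achievable with fixed caches under \eqref{leak} for arbitrarily large $T$ must have
$$\lambda\geq\log N-\log\big((2M+1)(2R+1)\big).$$
(If $j>N$ this is trivial, and if $j=1$ the pair is not achievable at all.)
\end{rem}

\subsection{Finitely Many Rounds}

Under perfect privacy, a single sequence of broadcasts is consistent with all demand sequences.

\begin{lem}\label{lem:glue}
Let a scheme with either kind of cache satisfy \eqref{priv}. Then the law of $(\W,\X)$ given the demands does not depend on the demands. Moreover, one can adjoin to $(\W,\X)$ random cache contents $Z^a$, $a\in[N]^T$, such that user 2, starting from $Z^a$ with demands $a$, decodes correctly from $\X$ in every round.
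\end{lem}
\begin{proof}
By \eqref{priv} with $k=1$, this law depends only on $\dd_1$. With $k=2$, it depends only on $\dd_2$. So it is constant. Draw $Z^a$ from the conditional law of $Z_2$ given $(\W,\X)$ under any fixed demands with $\dd_2=a$.
\end{proof}

Let $\rho_T$ be the piecewise linear function through the points $\big(\frac{T-i}{i+1},\frac iT\big)$, $0\leq i\leq T$, with $\rho_T(M)=0$ for $M\geq T$. It is convex and nonincreasing, and it tends to $\frac1{1+M}$ as $T\to\infty$.

\begin{thm}\label{thm:fixed}
If $(M,R)$ is achievable with fixed caches under \eqref{priv}, then $(R,M)\in\A_{T,N}$. For all parameters,
$$R^{p*}_T(M)\leq N\rho_T(M)+K.$$
If $M\leq1$ and $N\geq T(T+1)/2$, then also $R^{p*}_T(M)\geq N\rho_T(M)$.
\end{thm}
\begin{proof}
By Lemma \ref{lem:glue}, $C(\W,\X)=[N]^T$ with probability one. Lemma \ref{lem:extract} with $A=[T]$ and $J=[N]$ gives the first claim.

For the lower bound, apply \eqref{ymaline} to $(R,M)$, where $R=R^{p*}_T(M)\leq N$, with $L=T$ and $T/2\leq n\leq T$. For $n<T$ its hypotheses hold, because $T-n\leq N-1$ and
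$$(T+1)\Big\lfloor\frac{N-1}{T-n}\Big\rfloor\geq(T+1)\Big(\frac{2N}T-1\Big)\geq2N.$$
The resulting inequality says that $(M,R/N)$ lies on or above the line through the corners $i=n-1$ and $i=n$ of $\rho_T$. These segments cover $[0,1]$, since the corner $i=\lceil T/2\rceil-1$ has abscissa at least $1$.

For the upper bound, we exchange the caches and broadcasts of the privacy key scheme \cite{yt}. Fix $i$, and split each file into equal subfiles $W_{n,B}$, indexed by the $i$-subsets $B\subseteq[T]$. For $p\in\F_2^N$ write $p\cdot W_B=\sum_np(n)W_{n,B}$, and let $e_n$ be the $n$th unit vector.

\textit{Placement phase.} User $k$ stores independent uniform keys $p_{k,1},\dots,p_{k,T}\in\F_2^N$. For each $(i+1)$-subset $D\subseteq[T]$, it also stores $\sum_{t\in D}p_{k,t}\cdot W_{D\setminus\{t\}}$.

\textit{Delivery phase.} In round $t$ the server sends every $W_{n,B}$ with $t\in B$. For each $k$ it also sends $q_{k,t}=p_{k,t}+e_{d_{k,t}}$, and $q_{k,t}\cdot W_B$ for every $B$ with $t\notin B$.

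\textit{Decodability.} Let $t\notin B$. In the stored sum for $D=B\cup\{t\}$, every term except $p_{k,t}\cdot W_B$ can be computed from $X_t$. Adding the remaining term to $q_{k,t}\cdot W_B$ gives $W_{d_{k,t},B}$.

\textit{Privacy.} The view of a coalition $S$ is a function of $\W$, $\dd_S$, its keys and the vectors $q_{k,t}$. These are jointly independent of the other users' demands.

\textit{Rate calculation.} The memory is $\binom T{i+1}/\binom Ti=\frac{T-i}{i+1}$, and the rate is $N\frac iT+K(1-\frac iT)$. Memory sharing completes the proof.
\end{proof}

For rewritable caches we obtain an explicit answer at every cache size. Let $\sigma_T$ be the piecewise linear function through the points $\big(\frac{s-1}2,\frac1s\big)$, $s\in[T]$, and $(T,0)$, with $\sigma_T(M)=0$ for $M\geq T$. On the segment that starts at $M=\frac{s-1}2$,
\begin{equation}
\sigma_T(M)=\frac{2(s-M)}{s(s+1)}\leq\frac1s.\label{sigma}
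\end{equation}

\begin{thm}\label{thm:rewrite}
For rewritable caches under \eqref{priv}, all $N,K\geq2$, $T\geq1$ and $M\geq0$,
$$N\sigma_T(M)-1\leq\tilde R^{p*}_T(M)\leq N\sigma_T(M)+K.$$
\end{thm}
\begin{proof}
For the lower bound we may assume $M<T$. Take $s$ as in \eqref{sigma}. If $s>N$, then $N\sigma_T(M)<1$ and there is nothing to prove. Otherwise, work with the common law in Lemma \ref{lem:glue}. The files are independent, so we can successively choose distinct $a_1,\dots,a_s$ with
$$I(W_{a_t};X_1,\dots,X_t\mid W_{a_1},\dots,W_{a_{t-1}})\leq\frac{t(R+\epsilon)F}{N-t+1}.$$
Extend them to $a\in[N]^T$, and put $Y_t=(X_1,\dots,X_t,W_{a_1},\dots,W_{a_{t-1}})$. Even with rewriting, $W_{a_t}$ is a function of $(Z^a,Y_t)$. Therefore
$$H(Z^a\mid Y_t)=H(W_{a_t}\mid Y_t)+H(Z^a\mid Y_t,W_{a_t}),$$
and for $t<s$ the last term is at least $H(Z^a\mid Y_{t+1})$. This is the chain of \cite[Lemma 2]{yma} with the roles exchanged. Summing and letting $\epsilon\to0$ gives
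$$M\geq s-\frac{s(s+1)}2\cdot\frac R{N-s+1}.$$
Hence $R\geq(N-s+1)\sigma_T(M)\geq N\sigma_T(M)-1$, by \eqref{sigma}.

For the upper bound, the server cycles through the library while users build their future keys from it. Streaming a database to renew a client's hints is a known device in private information retrieval \cite{piano}. The schedule below staggers the keys so as to meet the lower bound. Fix $s\in[T]$ and cut each file into $s$ equal stripes, numbered modulo $s$. Draw $p_{k,t}$ as before, and write $p\cdot\W=\sum_np(n)W_n$.

\textit{Placement phase.} Before round $t$, user $k$ will hold its vectors $p_{k,1},\dots,p_{k,T}$, together with stripe $u$ of $p_{k,t'}\cdot\W$ for all integers $u,t'$ with
$$t'-s<u<t\leq t'\leq T.$$
These are at most $s(s-1)/2$ stripes, so memory $\frac{s-1}2$ suffices. The server supplies them for $t=1$.

\textit{Delivery phase.} In round $t$ the server sends stripe $t$ of every file. For each $k$ it also sends $q_{k,t}=p_{k,t}+e_{d_{k,t}}$ and the other $s-1$ stripes of $q_{k,t}\cdot\W$. The rate is at most $N/s+K$.

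\textit{Decodability and rewriting.} User $k$ holds the same $s-1$ stripes of $p_{k,t}\cdot\W$, so it recovers its file. It then discards these stripes. In their place it stores stripe $t$ of $p_{k,t'}\cdot\W$ for $t<t'\leq\min\{t+s-1,T\}$, which it computes from $X_t$. This is the content required before round $t+1$.

Privacy holds as in Theorem \ref{thm:fixed}. The scheme of that theorem with $i=0$ gives the pair $(T,K)$, and memory sharing completes the proof.
\end{proof}

\begin{cor}\label{cor}
For $0\leq M\leq N$, put $U=\min\big\{\frac{N-M}{\max\{M,1\}},\,2N\sigma_T(M)+K\big\}$. Then
$$U/15\leq\tilde R^{p*}_T(M)\leq R^{p*}_T(M)\leq U.$$
\end{cor}
\begin{proof}
Average the corners of $\rho_T$ with $i$ binomial with parameters $(T,\theta)$. The mean ordinate is $\theta$, and the mean abscissa is $\frac{1-\theta}\theta(1-(1-\theta)^T)\leq\frac{1-\theta}\theta$. By convexity and monotonicity, $\rho_T(M)\leq\frac1{1+M}$. Thus $\rho_T\leq2\sigma_T$ at the corners of $\sigma_T$, and hence everywhere, because $\rho_T$ is convex. The upper bound now follows from Theorem \ref{thm:fixed}, Lemma \ref{lem:virt} and \eqref{order}.

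Write $R=\tilde R^{p*}_T(M)\geq R^*_{K,N}(M)$. If $K\geq\min\{N,N/M\}$, then \eqref{order} gives $U\leq3.2R$. Otherwise $M/N<1/2$, and \eqref{order} gives $K\leq6.4R$. By Theorem \ref{thm:rewrite}, $U\leq2(R+1)+K\leq2R+2K\leq15R$.
\end{proof}

\subsection{Small Buffers}

\begin{thm}\label{thm:line}
Let $N,K\geq2$, $T\geq1$ and $0\leq M\leq1$.
\begin{itemize}
\item[(a)] $R^{p*}_T(M)=N(1-M)$ if and only if $M\leq\frac1{K+T}$.
\item[(b)] For $T\geq2$, $\tilde R^{p*}_T(M)=N(1-M)$ if and only if $M\leq\frac1{K+2}$.
\item[(c)] For $T\geq2$, $R^0_T(M)\geq N(1-M)$, with equality for $M\leq\frac1{K+T}$.
\end{itemize}
\end{thm}
\begin{proof}
The pair $(0,N)$ is achievable, so for achievability it suffices to treat the endpoints. Write each file as a binary matrix with $m$ rows. For a nonzero column vector $u\in\F_2^m$, fix a public $(m-1)\times m$ matrix $B(u)$ whose rows form a basis of $\{v:vu=0\}$.

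\textit{Placement phase for (a).} Let $m=K+T$. The server draws independent uniform invertible $m\times m$ binary matrices $G_1,\dots,G_N$. Let $v_{k,n}$ be row $k$ of $G_n$. User $k$ stores $v_{k,1},\dots,v_{k,N}$ and $\sum_nv_{k,n}W_n$. As in \cite{nr}, the cache is a sum of one coded subfile from each file.

\textit{Delivery phase.} In round $t$ put
$$y_{t,n}=e_{K+t}+\sum_{k:\,d_{k,t}=n}e_k,\qquad u_{t,n}=G_n^{-1}y_{t,n}\neq0,$$
and send $u_{t,n}$ and $B(u_{t,n})W_n$ for every $n$. Then $M=1/m$ and $R=N(1-1/m)$.

\textit{Decodability.} We have $v_{k,n}u_{t,n}=1$ exactly when $n=d_{k,t}$. For the other $n$, the user computes $v_{k,n}W_n$ from $X_t$ and removes it from the stored sum. What remains is $v_{k,n}W_n$ for $n=d_{k,t}$, and this row completes $B(u_{t,n})$ to an invertible matrix.

\textit{Privacy.} Take two arrays of demands that agree on a coalition $S$. Fix $n$, and let $y_t$ and $y'_t$ be the corresponding vectors. Define $Q$ by $Qe_k=e_k$ for $k\leq K$ and $Qe_{K+t}=e_{K+t}+y_t+y'_t$. The vector $y_t+y'_t$ is supported on $[K]\setminus S$. Hence $Q$ is invertible, $Qy_t=y'_t$, and $QG_n$ has the same rows indexed by $S$ as $G_n$. Also $(QG_n)^{-1}y'_t=G_n^{-1}y_t$. Since $QG_n$ is uniform, the law of $((v_{k,n})_{k\in S},(u_{t,n})_{t\in[T]})$ is the same for both arrays. These variables are independent over $n$. With $\W$ they determine $(Z_S,\X)$, so \eqref{coll} holds.

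\textit{Scheme for (b).} Let $m=K+2$, and fix public nonzero vectors $u_{0,n}\in\F_2^m$. Draw independent uniform invertible $(K+1)\times(K+1)$ matrices $G_{t,n}$, and give row $k$ of each, denoted by $g_{k,t,n}$, to user $k$. Before round $t$ the user holds
$$\sum_ng_{k,t,n}B(u_{t-1,n})W_n.$$
The server places this sum for $t=1$. In round $t$ it computes $\bar u_{t,n}=G_{t,n}^{-1}\big(e_{K+1}+\sum_{k:\,d_{k,t}=n}e_k\big)$, and takes the lexicographically first solution $u_{t,n}$ of $B(u_{t-1,n})u_{t,n}=\bar u_{t,n}$. A solution exists because $B(u_{t-1,n})$ has full row rank, and it is nonzero. The server sends $u_{t,n}$ and $B(u_{t,n})W_n$ for every $n$.

Again $g_{k,t,n}B(u_{t-1,n})u_{t,n}=1$ exactly when $n=d_{k,t}$, so decoding is as before. The next stored sum is computed from $X_t$. The view of $S$ is a function of $\W$, $\dd_S$ and the tuples $((g_{k,t,n})_{k\in S},\bar u_{t,n})$. Given the demands these tuples are independent, and by the preceding argument with $T=1$ their laws depend only on $\dd_S$. So \eqref{coll} holds.

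\textit{Converse for (a) and (b).} Fix the demands and recall from Lemma \ref{lem:glue} that the law of $(\W,\X)$ does not depend on them. Measure entropies in units of $F$. If $Z$ is the current cache of a user who demands file $n$ in round $t$, then $H(W_n\mid X_t)\leq H(Z)\leq M+\epsilon$. So $I(X_t;W_n)\geq1-M-\epsilon$ for all $n$ and $t$. For any ordering of the files,
$$R+\epsilon\geq H(X_t)=H(X_t\mid\W)+\sum_nI(X_t;W_n\mid\text{earlier files}),$$
and each term of the sum is at least $I(X_t;W_n)$. Thus $R\geq N(1-M)$.

Suppose that $R=N(1-M)$, and let $o(1)$ refer to $\epsilon\to0$. Then $H(X_t\mid\W)=o(1)$, and each term of the sum is $1-M+o(1)$ in every ordering. In particular $H(W_n\mid X_t)=M+o(1)$, so the cache $Z$ above satisfies
$$H(Z\mid X_t,W_n)=H(Z\mid X_t)-H(W_n\mid X_t)=o(1).$$
Let $h$ denote entropy conditioned on $W_2,\dots,W_N$, and write $Y\preceq X_t$ if $h(Y\mid X_t)=o(1)$. Putting file 1 last in the ordering gives $h(X_t)=1-M+o(1)$ and $h(W_1\mid X_t)=M+o(1)$. We obtain two rules.
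\begin{itemize}
\item[(i)] If $n\neq1$, then $Z\preceq X_t$. The same holds for the cache rewritten at the end of round $t$.
\item[(ii)] If $n=1$ and $Y\preceq X_t$, then $h(Z\mid Y)\geq h(Z\mid X_t)-o(1)\geq M-o(1)$.
\end{itemize}

Put $(\tau,T')=(1,T)$ in case (a) and $(\tau,T')=(2,2)$ in case (b). Let $U=(U_1,\dots,U_K)$ be the caches before round $\tau$ when everybody always demands file 2. By (i), $U\preceq X_t$ for all $t\leq T'$. The law of $(\W,U)$ does not depend on the demands in round $\tau$. We may therefore evaluate $h(U_k\mid U_1,\dots,U_{k-1})$ with $d_{k,\tau}$ changed to $1$. By (i) and (ii), it is at least $M-o(1)$. Hence $h(U)\geq KM-o(1)$.

Return to the demands in which everybody asks for file 2. For $2\leq t\leq T'$, use Lemma \ref{lem:glue} to adjoin a copy of user 2 who demands file 1 in round $t$ and file 2 in all other rounds. Let $V_t$ be its cache before round $t$. By (i), $V_t\preceq X_{t'}$ for all $t'\leq T'$ with $t'\neq t$. By (ii), $h(V_t\mid U,V_2,\dots,V_{t-1})\geq M-o(1)$. All these variables are $\preceq X_1$, so
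$$1-M+o(1)\geq h(U,V_2,\dots,V_{T'})\geq(K+T'-1)M-o(1).$$
Thus $M\leq\frac1{K+T'}$, as required.

\textit{Proof of (c).} Assume \eqref{leak} with $\lambda=0$, and consider the law of $(\W,X_1)$ given $d_{1,1}=1$. Fix $n$. Since $X_1$ precedes the later demands, this law is unchanged if we also fix the rest of $\dd_1$ with $d_{1,2}=n$. Now $(W_n,X_1)$ is a function of user 1's view. Its law is therefore unchanged if we further condition on $d_{2,1}=n$. User 2 then decodes $W_n$ from $X_1$, so $I(X_1;W_n)\geq1-M-\epsilon$ under the original law. Summing over $n$ gives $R\geq N(1-M)$. Equality in the stated range follows from (a).
\end{proof}

\subsection{Performance Comparison}

\begin{itemize}
\item The scheme of \cite{nr} reaches $N(1-M)$ for one round and $M\leq\frac1{K(N-1)+1}$, using an MDS code of length $KN$. By Theorem \ref{thm:line}(a), a binary scheme keeps the endpoint of that segment private for $K(N-2)+1$ rounds. No scheme with fixed caches satisfies \eqref{priv} there for longer.
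\item For $T=1$ the value $\frac1{K+1}$ is not new. It is achieved in \cite{lu} under privacy without conditioning on the library, and the converses in \cite{lu} and \cite{yt} rule out larger values in their respective settings ($N\leq K$, and colluding users with $N\geq K$). The dependence on $T$ is the contribution of Theorem \ref{thm:line}.
\item Without conditioning on the library, rate $\min\{N,K\}$ is achievable at $M=0$ for one round \cite{grk}. By Theorem \ref{thm:line}(c), a second round raises this to $N$. Thus the bound $N(1-M)$ in \cite{nr} holds for $N>K$ under the usual notion too, as soon as the caches are reused.
\item The privacy key scheme \cite{yt} achieves $(1,K)$ for one round, for every $N$. By Remark \ref{rem:leak}, any scheme with fixed caches at this pair hides, in the long run, at most $\log(6K+3)$ of the $\log N$ bits in each demand.
\end{itemize}

\section{Examples}\label{examples}

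\subsection{Example 1 ($N=K=T=2$)}
The one-round pair $(\frac13,\frac43)$ in \cite{nr} is not achievable for two rounds under \eqref{priv}, but $(\frac14,\frac32)$ is. Call the files $A$ and $B$, and let $A_1,\dots,A_4$ and $B_1,\dots,B_4$ be the rows of $G_1A$ and $G_2B$. User $k$ stores $A_k+B_k$. Suppose the demands are $(A,B)$ and then $(A,A)$. The server sends public bases of the following spans.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
Round&File $A$&File $B$\\\hline
1&$A_2,\ A_4,\ A_1+A_3$&$B_1,\ B_4,\ B_2+B_3$\\\hline
2&$A_3,\ A_1+A_4,\ A_2+A_4$&$B_1,\ B_2,\ B_3$\\\hline
\end{tabular}
\end{center}
In each round, each user cancels the unwanted term in its cache and gains a fourth independent combination of its file. Now substitute $A_2+A_4$ for $A_2$ and $B_2+B_4$ for $B_2$. This preserves $Z_1$ and the spans of round 1, and turns the spans of round 2 into those for the demands $(A,B)$. Since the bases are secret and uniform, user 1 cannot tell the two cases apart.

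\subsection{Example 2 (Large Libraries)}
Fix $K$ and $T$, and let $N\to\infty$. Theorems \ref{thm:fixed} and \ref{thm:rewrite} give the exact fraction of the library that must be sent in each round under \eqref{priv}. The last column is the limit of this fraction.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}\hline
&$T=1$&$T=2$&$T=3$&$T=5$&$T\to\infty$\\\hline
$M=1/2$, fixed&$1/2$&$1/2$&$7/12$&$3/5$&$2/3$\\\hline
$M=1/2$, rewritable&$1/2$&$1/2$&$1/2$&$1/2$&$1/2$\\\hline
$M=1$, fixed&$0$&$1/3$&$1/3$&$2/5$&$1/2$\\\hline
$M=1$, rewritable&$0$&$1/3$&$1/3$&$1/3$&$1/3$\\\hline
\end{tabular}
\end{center}
Without privacy every entry would be $0$. The table also shows that rewriting strictly lowers the optimal rate.

\section{Future Work}
Theorem \ref{thm:main} reduces long-run demand privacy with fixed caches exactly to the non-private problem with infinitely many users. It does not evaluate $R^\infty_N$, which Theorem \ref{thm:yma} gives within a factor of $2.00884$, and it does not settle the general one-round trade-off left open in \cite{nr}. For rewritable caches, the additive gap in Theorem \ref{thm:rewrite} becomes significant when $K$ is comparable to $N\sigma_T(M)$. Finally, our schemes use files whose length grows with $T$. It would be useful to know how many private rounds a given file length can support.

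\end{document}
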